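# On the Minimum Cost Flow Heuristic for the Integer Airplane Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Integer Airplane Problem, in which parts travel on trailers and trailers travel in aircraft. Verweij, Aardal and Kant proved that a heuristic based on minimum cost flows has approximation ratio $O(\ell^{\max})$, where $\ell^{\max}$ is the size of a largest admissible load. They assume that certain preferred loads are admissible, and that opposite flights differ in cost by at most a constant factor. We give a short proof under the same assumptions. The heuristic is at least as good as every feasible plan with at most one trailer per flight, and an optimal plan can be cut into such flights. If the aircraft circulate and each part occupies a trailer of its own, the same argument needs no assumption on opposite flights. It then shows that the worst-case ratio is exactly the number of trailers an aircraft can hold.

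## 1 Introduction

In this paper we return to a model of Verweij, Aardal and Kant [VAK97] for flying large airplane parts between factories. Their Minimum Cost Flow (MCF) heuristic routes first the parts, then the empty trailers, and finally the empty aircraft. We give a new proof of its performance guarantee, Theorem 2.6 of [VAK97], by comparing the heuristic with a fleet that carries one trailer at a time.

**Problem description.** There is a set $V$ of $n$ sites and a set $K$ of $d$ commodities. One commodity, $k_0$, is the *plane*, and each of the others is a *part* or a *trailer*. Part $k$ travels on a trailer of type $\mathrm{trailer}(k)$, and $\mathrm{parts}(t)$ is the set of parts that use trailer type $t$. A *loading configuration* $\ell$ is a multiset over $K$ that contains $k_0$ once, and contains at least as many copies of $\mathrm{trailer}(k)$ as of $k$ for every part $k$. The input specifies a set $L$ of *admissible* configurations. We put $\ell^{\max}=\max_{\ell\in L}|\ell|$, counting elements with multiplicity.

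A *flight* $(ij\ell)\in V\times V\times L$ moves the elements of $\ell$ from $i$ to $j$ at cost $c_{ij}\in\mathbb N$. A *plan* $\boldsymbol x$ is a finite multiset of flights, and $z(\boldsymbol x)$ is their total cost. Site $i$ has a net production $b_{ik}\in\mathbb Z$ of commodity $k$. The *excess* $e_{ik}(\boldsymbol x)$ is $b_{ik}$, plus the amount of $k$ that $\boldsymbol x$ brings to $i$, minus the amount it takes away. A plan is *feasible* if all excesses vanish. The Integer Airplane Problem (IPA) asks for a cheapest feasible plan. We assume that one exists and call it $\boldsymbol x^*$.

Let $q_k$ be the largest multiplicity of $k$ in an admissible configuration. Commodities with $q_k=0$ cannot move and are discarded. For $1\le q\le q_k$, the *preferred configuration* $\mathrm{pref}_k(q)$ consists of

- the plane, $q$ copies of $\mathrm{trailer}(k)$ and $q$ copies of $k$, if $k$ is a part;
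- the plane and $q$ copies of $k$, if $k$ is a trailer;
- the plane alone, if $k=k_0$ (here $q=q_{k_0}=1$).

As in [VAK97], we assume throughout that the preferred configurations are admissible and that the heuristic is given the numbers $q_k$. Running times count arithmetic operations. We write $\bar C=\max\{2,\max_{i,j}c_{ij}\}$, so that $\log\bar C$ is positive.

**Related literature.** The only earlier proof of the guarantee that we know is the one in [VAK97, Section 2.3]. It shares the cost of each flight among the objects on board, and attaches an auxiliary flow to every commodity. In terms of these flows it bounds the shares in $\boldsymbol x^*$ from below and the shares in the heuristic plan from above. The share of the plane is split in two and estimated separately.

Our proof needs no cost shares and no lower bound on the optimum. The cost of the heuristic is analysed in one exchange argument (Lemma 2.2), which loses no factor and holds for all nonnegative costs. The whole ratio then comes from a rule for replacing a single flight (Lemma 2.3). Three ingredients are taken from [VAK97]: the reason for feasibility, the observation that the input fixes the net movement of empty trailers, and the use of near-symmetric costs to pay for return flights.

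Routing empty vehicles by solving a transportation problem goes back to Koopmans [Koo49], and cutting trips into unit loads is a familiar device in vehicle routing. For a related problem of relocating cars, Bsaybes *et al.* [BKQ+15] obtain a ratio of the vehicle capacity plus one, also for asymmetric distances. Beyond elementary facts about flows, the only result we use is the cost scaling method of Goldberg and Tarjan [GT90]. As in [VAK97], it is needed only for the running time.

Section 2 contains the proof of the guarantee. In Section 3 we change the replacement rule and obtain the exact ratio for circulating aircraft with one part per trailer. Section 4 justifies the time bound for a minimum cost flow that is quoted in [VAK97].

## 2 Approximating Solutions of IPA

Section 2.1 recalls the heuristic. In Section 2.2 we compare it with single-load plans, and in Section 2.3 we construct a cheap plan of that kind.

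### 2.1 The Heuristic

A *flow* is a function $f:V\times V\to\mathbb N$. Its cost and its net outflow at site $i$ are
$$c(f)=\sum_{i,j}c_{ij}f(i,j),\qquad \partial f(i)=\sum_j\bigl(f(i,j)-f(j,i)\bigr).$$
Both are linear in $f$. The heuristic has one stage for each commodity; see Algorithm 1. We denote its output by $\tilde{\boldsymbol x}$.

> Start with the empty plan $\boldsymbol x$.
> **for** each $k\in K$, taking the parts first, then the trailers, then $k_0$ **do**
>
> 1. Find a cheapest flow $f_k$ with $\partial f_k=\boldsymbol e_{\cdot k}(\boldsymbol x)$.
> 2. For all $i,j$, write $f_k(i,j)=mq_k+r$ with $0\le r<q_k$. Add to $\boldsymbol x$ $m$ flights from $i$ to $j$ with configuration $\mathrm{pref}_k(q_k)$ and, if $r>0$, one with $\mathrm{pref}_k(r)$.
>
> **return** $\boldsymbol x$

Algorithm 1: The MCF Heuristic, with the Order of [VAK97, Section 2.2].

**Lemma 2.1** *The plan $\tilde{\boldsymbol x}$ is well defined and feasible.*

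**Proof.** No flight changes $\sum_i e_{ik}$, and this sum is zero because a feasible plan exists. As all pairs of sites are joined, $f_k$ exists. Stage $k$ cancels the excess of $k$ at every site, and no later stage moves $k$. □

### 2.2 Single-Load Plans

A *$k$-flight* is a flight with configuration $\mathrm{pref}_k(1)$. Depending on $k$, its cargo is one part on its trailer, one empty trailer, or nothing. A *single-load plan* consists of such flights only.

**Lemma 2.2** *Every feasible single-load plan $\boldsymbol y$ satisfies $z(\tilde{\boldsymbol x})\le z(\boldsymbol y)$.*

**Proof.** Let $g_k(i,j)$ be the number of $k$-flights from $i$ to $j$ in $\boldsymbol y$. For $k\ne k_0$, the flows $f_k$ and $g_k$ record how $\tilde{\boldsymbol x}$ and $\boldsymbol y$ move the same objects: the parts of type $k$, or the empty trailers of type $k$. Feasibility fixes the net outflow of these objects, namely $\boldsymbol b_{\cdot k}$ for a part and $\boldsymbol b_{\cdot k}-\sum_{p\in\mathrm{parts}(k)}\boldsymbol b_{\cdot p}$ for a trailer. Hence $\partial f_k=\partial g_k$, and $c(f_k)\le c(g_k)$ by the choice of $f_k$.

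The planes of $\boldsymbol y$ form the flow $\sum_{k\in K}g_k$, which has net outflow $\boldsymbol b_{\cdot k_0}$ and cost $z(\boldsymbol y)$. Exchanging $g_k$ for $f_k$ for every $k\neq k_0$ therefore gives a flow
$$w=g_{k_0}+\sum_{k\ne k_0}f_k\qquad\text{with}\qquad \partial w=\boldsymbol b_{\cdot k_0},\quad c(w)\le z(\boldsymbol y).$$

Let $h(i,j)$ count the flights from $i$ to $j$ that the heuristic adds before its last stage. Stage $k$ adds at most $f_k(i,j)$ of them, so $h\le w$. Thus $w-h$ is a flow. Its net outflow $\boldsymbol b_{\cdot k_0}-\partial h$ is the excess of planes at the start of the last stage, so it is a candidate for $f_{k_0}$. Consequently
$$z(\tilde{\boldsymbol x})=c(h)+c(f_{k_0})\le c(h)+c(w-h)=c(w)\le z(\boldsymbol y).\qquad\square$$

### 2.3 Quality of the Heuristic Plan

**Lemma 2.3** *If $c_{ji}\le\rho\,c_{ij}$ for all $i,j$, then some feasible single-load plan costs at most $(1+\rho)\,\ell^{\max}z(\boldsymbol x^*)$.*

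**Proof.** Replace each flight $(ij\ell)$ of $\boldsymbol x^*$ by one trip for every element of $\ell$, counted with multiplicity:

| Element of $\ell$ | From $i$ to $j$ | Back from $j$ to $i$ |
|---|---|---|
| a part $k$ | a $k$-flight | a $\mathrm{trailer}(k)$-flight |
| a trailer $k$ | a $k$-flight | a $k_0$-flight |
| the plane | a $k_0$-flight | no flight |

The net effect of a trip is to move its element, and nothing else, from $i$ to $j$. So the plan stays feasible. A flight of cost $c_{ij}$ has become at most $\ell^{\max}$ trips, each of cost at most $(1+\rho)c_{ij}$. □

**Theorem 2.4** *Suppose that the preferred configurations are admissible and that $c_{ji}\le\rho\,c_{ij}$ for all $i,j$. Then the MCF heuristic finds, in $O(dn^3\log\bar C)$ time, a feasible plan with*
$$z(\tilde{\boldsymbol x})\le(1+\rho)\,\ell^{\max}z(\boldsymbol x^*).$$
*In particular, its approximation ratio is $O(\ell^{\max})$ when $c_{ij}=O(c_{ji})$.*

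**Proof.** Lemma 2.1 gives feasibility, and Lemmas 2.2 and 2.3 give the inequality. In each of the $d$ stages, step 1 takes $O(n^3\log\bar C)$ time by cost scaling (Lemma 4.1). Step 2 and the update of the excesses take $O(n^2)$ time, if we store flights with multiplicities and represent $\mathrm{pref}_k(q)$ by the pair $(k,q)$. □

## 3 The Exact Ratio for Circulating Aircraft

The application described in [VAK97] has two properties that Theorem 2.4 does not require:

1. The aircraft circulate: $\boldsymbol b_{\cdot k_0}=0$.
2. In every admissible configuration, the parts can be placed on distinct trailers of the right types.

The second property is automatic if different part types have different trailer types. When both hold, no return flights are needed.

**Theorem 3.1** *Suppose that the preferred configurations are admissible and that properties 1 and 2 hold. Let $\tau\ge1$ be the largest number of trailers in an admissible configuration. Then $z(\tilde{\boldsymbol x})\le\tau\,z(\boldsymbol x^*)$ for arbitrary costs $c_{ij}\in\mathbb N$. For every $\tau$ there is such an instance with symmetric costs and ratio exactly $\tau$.*

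**Proof.** Replace each flight $(ij\ell)$ of $\boldsymbol x^*$ by exactly $\tau$ flights from $i$ to $j$. Give each trailer of $\ell$, with its part if it has one, a flight of its own, and leave the other flights empty. Parts and trailers move as before. The flow of planes is multiplied by $\tau$, so its net outflow remains zero. This is a feasible single-load plan of cost $\tau z(\boldsymbol x^*)$, and Lemma 2.2 gives the bound.

For the last claim take two sites with $c_{12}=c_{21}=1$ and $c_{11}=c_{22}=0$. There are $\tau$ part types, each with its own trailer type. One unit of each part must go from site 1 to site 2, and all other productions are zero. Admit the configurations $\mathrm{pref}_k(1)$, the plane with all $\tau$ trailers loaded, and the plane with all $\tau$ trailers empty. The optimum is one round trip, of cost 2. The heuristic flies each part out and each trailer back separately, at cost $2\tau$. □

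In this example $\ell^{\max}=2\tau+1$, so the linear dependence on $\ell^{\max}$ in Theorem 2.4 cannot be improved.

## 4 The Running Time Revisited

The bound $O(n^3\log\bar C)$ for one minimum cost flow is attributed in [VAK97] to [GT90], where the stated bound is $O(n^3\log(n\bar C))$. The two agree when $\bar C\ge n^{\Omega(1)}$. This section covers smaller costs as well, and is independent of the analysis of the ratio. Duan, Pettie and Su [DPS11] removed the corresponding factor inside the logarithm for maximum weight bipartite matching. In our setting it suffices to subdivide one arc.

Consider a network with $N$ nodes, $O(N^2)$ arcs, integer capacities and integer costs $\gamma$. A circulation is *$\epsilon$-optimal* for node prices $\pi$ if $\gamma_{uv}-\pi_u+\pi_v\ge-\epsilon$ on every residual arc $(u,v)$. The refinement step of [GT90] takes an integer $\epsilon$-optimal circulation with its prices, and returns an integer $\epsilon/2$-optimal circulation with its prices in $O(N^3)$ time.

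**Lemma 4.1** *Given $\boldsymbol a\in\mathbb Z^V$ with $\sum_i a_i=0$, a cheapest flow $f$ with $\partial f=\boldsymbol a$ can be found in $O(n^3\log\bar C)$ time.*

**Proof.** Let $U$ be the sum of the positive $a_i$. Give each arc $(i,j)$ between distinct sites cost $nc_{ij}$ and capacity $U$. Add nodes $s$ and $t$, an arc $(s,i)$ of capacity $a_i$ whenever $a_i>0$, and an arc $(j,t)$ of capacity $-a_j$ whenever $a_j<0$, all of cost zero. Finally, add a path from $t$ to $s$ of $n$ new arcs, each of cost $-(\bar C+1)$ and capacity $U$. The network has $2n+1$ nodes.

The zero circulation is $(\bar C+1)$-optimal for zero prices, so $O(\log\bar C)$ refinement steps produce a $\frac14$-optimal circulation. Every simple residual cycle then costs at least $-(2n+1)/4>-n$. Its cost is also a multiple of $n$, and hence nonnegative. So the circulation is optimal.

Suppose it sends less than $U$ from $s$ to $t$. Deleting flow on cycles within $V$ preserves optimality and leaves less than $U$ on every arc. Some cycle $s,i,j,t,\dots,s$ is then residual and costs $nc_{ij}-n(\bar C+1)<0$, a contradiction. Thus the circulation sends $U$, and its restriction $f$ to $V$ satisfies $\partial f=\boldsymbol a$. Some cheapest flow with this net outflow is acyclic and so respects the capacities. Therefore $f$ is a cheapest flow as well. □
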